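# The Dantzig Selector Can Be Rate Minimax When the Lasso Is Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the Lasso and the Dantzig selector in linear regression with a fixed standardized design and Gaussian noise. For $n=p$ and each sparsity level $6\le k\le p^{1/3}$, we construct a design on which the Dantzig selector is rate minimax for the $\ell_q$ loss in $\ell_r$ balls of that sparsity, for all $0\le r\le 1\le q\le\infty$. On the same design the Lasso is inconsistent at a vector with three nonzero entries, however it is tuned, and so is least squares with any symmetric convex penalty. We then prove a lower bound for the Lasso, valid for all designs and all fixed penalty levels, which limits the gap in the other direction. If the Lasso has maximum $\ell_1$ risk $\mathcal E$ and maximum total prediction risk $\mathcal P\sigma^2$ over $(k+\ell)$-sparse vectors, $\ell\ge1$, then the Dantzig selector has $\ell_1$ risk at most $(4\mathcal P/\ell+3)\mathcal E$ over $k$-sparse vectors. A second family of designs shows that this factor has the right order.

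**Keywords:** Lasso, Dantzig selector, minimax, cone invertibility, lower bound, convex penalty

## 1. Introduction

Two convex programs are standard tools for estimating a sparse coefficient vector. In the model
$$y=X\beta+\varepsilon,\qquad X=(x_1,\dots,x_p)\in\mathbb R^{n\times p},\quad \|x_j\|^2=n,\quad \varepsilon\sim N(0,\sigma^2I_n),$$
they are the Lasso (Tibshirani, 1996) and the Dantzig selector (Candès and Tao, 2007),
$$\hat\beta^{(L)}\in\arg\min_b\big\{\|y-Xb\|^2/(2n)+\lambda\|b\|_1\big\},\qquad \hat\beta^{(D)}\in\arg\min_b\big\{\|b\|_1:\|X'(y-Xb)/n\|_\infty\le\lambda\big\}.$$

Efron, Hastie, and Tibshirani (2007) and Meinshausen, Rocha, and Yu (2007) compared the two numerically and found little reason to prefer the Dantzig selector. Bickel, Ritov, and Tsybakov (2009) showed that they behave alike under restricted eigenvalue conditions. Ye and Zhang (2010) proved that both are rate minimax for the $\ell_q$ loss in $\ell_r$ balls when the Gram matrix is suitably invertible on the cones
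$$\mathscr C(\xi,J)=\{u:\|u_{J^c}\|_1\le\xi\|u_J\|_1\}.$$
Their two sets of conditions differ. The Dantzig selector needs only $\xi=1$, which they point out as a theoretical advantage. The Lasso needs some $\xi>1$, but only on a sign-restricted part of the cone. We ask whether these differences belong to the proofs or to the estimators, and how far each condition can be relaxed.

We give three results. First, there are designs on which the Dantzig selector is rate minimax and the Lasso is inconsistent at every penalty level. Cone invertibility fails on these designs by a polynomial factor, so the Dantzig selector does not need it. Second, the Lasso does need it, with some $\xi>1$: this holds for the $\ell_1$ risk, up to a logarithmic factor and a doubling of the sparsity. As a result, the $\ell_1$ and prediction errors of the Dantzig selector are controlled by the risks of the Lasso on every design. Third, in $\ell_0$ balls this control is sharp up to constants.

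Section 2 contains the first construction. Section 3 gives the lower bound for all designs, its consequences and a discussion of related work. Section 4 establishes sharpness, and Section 5 lists limitations. Proofs are in the appendix.

Throughout, $\Sigma=X'X/n$, $\sigma_n=\sigma/\sqrt n$, $\lambda_{univ}=\sigma_n\sqrt{2\log p}$, $z=X'\varepsilon/n$ and $z^*=\|z\|_\infty$. Limits are taken as $p\to\infty$, so that $P\{z^*\le\lambda_{univ}\}\to1$. The cone invertibility factor of Ye and Zhang (2010) is
$$CIF_q(\xi,J)=\inf\big\{|J|^{1/q}\|\Sigma u\|_\infty/\|u\|_q:0\ne u\in\mathscr C(\xi,J)\big\}.$$
We index the balls by an integer sparsity level $k$:
$$\Theta_0(k)=\{\beta:\|\beta\|_0\le k\},\qquad \Theta_r(k)=\{\beta:\|\beta\|_r\le R\},\quad R=k^{1/r}\lambda_{univ},\quad 0<r\le1.$$
For $k\to\infty$ with $k\le p^{1/3}$, their Theorem 1 shows that no design allows an $\ell_q$ loss of smaller order than $k^{1/q}\lambda_{univ}$ over $\Theta_r(k)$. We write $1_J$ for the indicator vector of $J$. The letters $c$ and $C$ denote positive constants, which are absolute unless they carry a subscript.

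## 2. A Design That Separates the Two Estimators

Let $s$ be a multiple of 3 with $3\le s\le k/2$, and let $k^3\le p\le n$. Put $J=\{1,\dots,s\}$ and $T=\{s+1,\dots,p\}$. Fix $v\in\{-1,1\}^s$ with exactly $s/3$ negative entries. Choose the first $s$ columns so that their Gram matrix $G=X_J'X_J/n$ satisfies
$$G^{-1}=a\,(I_s+\gamma vv'/s),\qquad \gamma=120k/s,\qquad a=1-\frac{\gamma}{(1+\gamma)s}.\tag{1}$$
This value of $a$ gives $G$ a unit diagonal. The other columns are noisy copies of the average $\bar x=\sum_{i\in J}x_i/s$:
$$x_j=w\bar x+\sqrt{nd}\,e_j\quad(j\in T),\qquad w=1-p^{-2},\qquad d=1-w^2\|\bar x\|^2/n.\tag{2}$$
Here the $e_j$ are orthonormal vectors orthogonal to the columns of $X_J$. The design is standardized and has full column rank.

A *symmetric convex fit* is any minimizer of $\|y-Xb\|^2/(2n)+\mathrm{pen}(b)$, where $\mathrm{pen}:\mathbb R^p\to(-\infty,\infty]$ is proper, convex, and invariant under permutations and sign changes of the coordinates. Examples are the penalized and constrained Lasso, Slope and the elastic net.

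**Theorem 1** *Let $X$ be given by (1) and (2), and let $0\le r\le1\le q\le\infty$.*

*(i) Let $\beta\in\Theta_r(k)$ and $\lambda\ge\lambda_{univ}$. In the event $z^*\le\lambda/3$, every Dantzig solution satisfies*
$$\|\hat\beta^{(D)}-\beta\|_q\le Cks^{1/q-1}\lambda,\qquad \|X(\hat\beta^{(D)}-\beta)\|^2/n\le Ck\lambda^2.$$
*For $q<\infty$ and $\lambda=3\sqrt{q+1}\,\lambda_{univ}$, also $E\|\hat\beta^{(D)}-\beta\|_q^q\le C_q(ks^{1/q-1}\lambda)^q$.*

*(ii) These rates are minimax for this design:*
$$\inf_{\hat\beta}\sup_{\beta\in\Theta_r(k)}P\big\{\|\hat\beta-\beta\|_q\ge cks^{1/q-1}\lambda_{univ}\big\}\ge1/2-o(1),$$
*and the same holds for the event $\|X(\hat\beta-\beta)\|^2/n\ge ck\lambda_{univ}^2$.*

*(iii) For large $p$ there are events $\Omega_1$ and $\Omega_2$, depending only on $\varepsilon$, with $P(\Omega_1)\to1$ and $P(\Omega_2)\ge1/3$, such that the following holds for all $\beta=A1_J$, $A>0$, and all symmetric convex fits $\hat\beta$:*
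$$\|\hat\beta-\beta\|_q\ge c\min(A,\,p^{1/q}\sigma_n)\ \text{ on }\Omega_1,\qquad \|\hat\beta-\beta\|_q\ge c\min(A,\,s^{1/q-1}\sqrt p\,\sigma_n)\ \text{ on }\Omega_2.$$
*If $A\ge p\sigma_n$, then also $\|X(\hat\beta-\beta)\|^2\ge cp\sigma^2$ on $\Omega_1$.*

Part (iii) holds for all penalties at once. It therefore covers cross-validation, the scaled Lasso, and tuning by an oracle that knows $\beta$.

**Corollary 2** *In Theorem 1, run the Dantzig selector at $\lambda=3\lambda_{univ}$.*

*(i) Let $s=3$, $n=p$, and let $\sigma$ be fixed. The Dantzig selector is rate minimax in $\Theta_r(k)$ for all $0\le r\le1\le q\le\infty$, with loss $O_P(k\lambda_{univ})=o_P(1)$. At $\beta=(\sigma,\sigma,\sigma,0,\dots,0)'$, every symmetric convex fit has $\ell_q$ loss at least $c\sigma$. This has probability tending to one for $q\le2$, and at least $1/3$ for all $q$.*

*(ii) Let $s=3$, $0<r<1$ and $k\le p^{r/3}$. With the same probabilities, every symmetric convex fit has $\ell_q$ loss at least $c_rR$ at $\beta=3^{-1/r}R\,1_J\in\Theta_r(k)$. This is the order of the loss of the zero estimator, and $k^{1/r-1}$ times the minimax rate.*

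*(iii) Let $s\asymp k$. The Dantzig selector attains the rate $k^{1/q}\lambda_{univ}$ in $\Theta_0(k)$ for every $q$. At one point of $\Theta_0(k)$, every symmetric convex fit has $\ell_q$ loss at least $cp^{1/q}\sigma_n$ with probability tending to one.*

The mechanism is as follows. A large positive signal on $J$ forces the Lasso residual to have inner product $n\lambda$ with every $x_i$, $i\in J$. By (2), all the other columns then sit at the threshold, and the noise pushes a fixed fraction of them into the model. The Dantzig selector is not forced to use this residual. Because $G^{-1}1_J$ has large negative entries, it gains by moving to a different one.

**Remark 3** The vector $u=1_T/|T|-1_J/s$ lies in $\mathscr C(1,J)$ and has $\|\Sigma u\|_\infty\le2/|T|$. Hence $CIF_q(1,J)\le2s/|T|$. For signals with support $J$, the bound (10) of Ye and Zhang (2010) thus exceeds the actual loss of the Dantzig selector by a factor of order at least $p/k$.

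**Remark 4** The restriction $p\le n$ is inessential. Start from the design with $n/2$ columns. In the orthogonal complement of their span, append polynomially many columns with pairwise correlations at most $1/(4k)$ in absolute value; random columns will do. The proofs of (ii) and (iii) apply to the first block unchanged. The Dantzig program splits over the two blocks. Its error $h$ on the new block satisfies $\|h\|_\infty\le2\lambda+\|h\|_1/(4k)$ and $\|h\|_1\le2k\|h\|_\infty+2k\lambda$ when $z^*\le\lambda$. Hence $\|h\|_\infty\le5\lambda$ and $\|h\|_1\le12k\lambda$, and the loss bounds in (i) persist.

## 3. Lower Bounds for the Lasso under All Designs

In this section the design is arbitrary. Fix a nonrandom $\lambda>0$ and a measurable choice of Lasso solution. For a class $\Theta$, define
$$\mathcal E(\Theta)=\sup_{\beta\in\Theta}E\|\hat\beta^{(L)}-\beta\|_1,\qquad \mathcal P(\Theta)=\sup_{\beta\in\Theta}E\|X(\hat\beta^{(L)}-\beta)\|^2/\sigma^2.$$

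### 3.1 Necessity of Cone Invertibility

**Theorem 5** *Let $k,\ell\ge1$, $\mathcal E=\mathcal E(\Theta_0(k+\ell))$, $\mathcal P=\mathcal P(\Theta_0(k+\ell))$ and $\Gamma=\mathcal P/\ell$. Suppose $\mathcal E<\infty$. Then for all $u\in\mathbb R^p$ and $|J|\le k$,*
$$\|u\|_1\le\Gamma\big(\|u_{J^c}\|_1-\|u_J\|_1\big)+(\Gamma+1)\Delta(u),\tag{3}$$
*where $\Delta(u)=\lambda^{-1}\min\{\mathcal E\|\Sigma u\|_\infty,\ \sigma_n(\mathcal P\,u'\Sigma u)^{1/2}\}$. Consequently, for $\xi\ge1$,*
$$CIF_1(\xi,J)\ge\frac{|J|\lambda}{(\Gamma+1)\mathcal E}\Big(1-\Gamma\,\frac{\xi-1}{\xi+1}\Big).\tag{4}$$
*In particular, if $\xi>1$ and $\mathscr C(\xi,J)$ contains a nonzero null vector of $X$, then*
$$\mathcal P\ge\ell\,(\xi+1)/(\xi-1).\tag{5}$$

The factor $(\xi+1)/(\xi-1)$ enters the upper bounds of Ye and Zhang (2010) through the penalty level. By (5), it also bounds the prediction risk from below, at every penalty level.

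**Remark 6** The constant in (5) cannot be improved. Take the design (9) of Section 4 with $w=1/\xi$, $1/B=0$ and $p=k+m$, where $m\gg k+\ell$ and $\xi$ is slightly larger than $m/(m-2\ell)$. Its null space is spanned by $u=1_J/k-\xi1_T/m$, and $\|u_S\|_1<\|u_{S^c}\|_1$ for all $|S|\le k+\ell$. The Lasso has minimal $\ell_1$ norm among vectors with the same fit, so this null space property gives $\mathcal E<\infty$. The right-hand side of (5) is arbitrarily close to $m-\ell$, while $\mathcal P$ tends to the rank $m+k-1$ as $\lambda\to0$.

### 3.2 Consequences for the Dantzig Selector

The Dantzig selector is now run at the same $\lambda$ as the Lasso.

**Theorem 7** *(i) Under the conditions of Theorem 5,*
$$\sup_{\beta\in\Theta_0(k)}E\|\hat\beta^{(D)}-\beta\|_1\le(4\Gamma+3)\,\mathcal E.\tag{6}$$
*Moreover, for $\beta\in\Theta_0(k)$ and in the event $z^*\le\lambda$,*
$$\|X(\hat\beta^{(D)}-\beta)\|^2/\sigma^2\le4(\Gamma+1)^2\,\mathcal P.\tag{7}$$

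*(ii) Let $0<r<1$, $\mathcal E=\mathcal E(\Theta_r(k))$ and $\mathcal P=\mathcal P(\Theta_r(k))$. For $\beta\in\Theta_r(k)$ and in the event $z^*\le\lambda$,*
$$\|\hat\beta^{(D)}-\beta\|_1\le C_r\,\mathcal E\,\big\{1+\mathcal P\,(\mathcal E/R)^{r/(1-r)}\big\}.\tag{8}$$

**Corollary 8** *Let $\lambda_{univ}\le\lambda=O(\lambda_{univ})$ and $M\ge1$.*

*(i) If $\mathcal E(\Theta_0(2k))\le Mk\lambda_{univ}$, then the $\ell_1$ risk of the Dantzig selector in $\Theta_0(k)$ is $O(M^2\log p)\,k\lambda_{univ}$. Moreover, $1/CIF_1(\xi,J)=O(M^2\log p)$ for all $|J|=k$ and some $\xi$ with $\xi-1\asymp1/(M\log p)$.*

*(ii) If $0<r<1$ is fixed and $\mathcal E(\Theta_r(k))\le Mk\lambda_{univ}$, then the $\ell_1$ loss of the Dantzig selector in the same ball is $O_P(M^{(2-r)/(1-r)}\log p)\,k\lambda_{univ}$.*

*(iii) If $\mathcal E(\Theta_0(2k))<\infty$ and $\mathcal P(\Theta_0(2k))\le Mk\log p$, then $\|X(\hat\beta^{(D)}-\beta)\|^2/\sigma^2=O_P(M^3k\log^3p)$ in $\Theta_0(k)$.*

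For the $\ell_1$ loss in $\ell_r$ balls, $0<r<1$, the relation between the estimators is therefore one-sided. If the Lasso attains the rate $k\lambda_{univ}$ at such a $\lambda$, the Dantzig selector comes within a factor $\log p$ of it. If the Dantzig selector attains that rate, the Lasso may do no better in order than the zero estimator.

### 3.3 Related Work

Conditions under which the two estimators coincide were given by Meinshausen, Rocha, and Yu (2007), James, Radchenko, and Lv (2009), and Asif and Romberg (2010). These concern the diagonal dominance of an inverse Gram matrix or its action on sign vectors, and (1) is chosen to violate them. Meinshausen, Rocha, and Yu also observed, in a noiseless example with three variables, that the Dantzig selector jumps at a critical correlation where the Lasso moves continuously. Section 4 is built on that effect.

Designs on which the Lasso is suboptimal appear in Candès and Plan (2009), Dalalyan, Hebiri, and Lederer (2017), Zhang, Wainwright, and Jordan (2017), and Pathak and Ma (2024). Celentano and Montanari (2022) bound the performance of general convex penalties under Gaussian designs. In these papers the better procedure is not the Dantzig selector. We know of no earlier example in which the Dantzig selector has a better rate than the optimally tuned Lasso.

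The closest results to Theorem 5 are those of Bellec (2018) and van de Geer (2018). Bellec's Theorem 3.1 bounds the worst-case value of $E\|X(\hat\beta^{(L)}-\beta)\|/\sqrt n$ on a support $S$ from below by
$$\lambda\sup_u\,(\|u_S\|_1-\|u_{S^c}\|_1)/(u'\Sigma u)^{1/2}.$$
This involves only the cone with $\xi=1$, whereas the known upper bounds involve larger cones. Theorem 1 shows that the gap is real. On that design the supremum is at most $14\sqrt k$ for all $|S|\le k$, by (12) below, and yet the Lasso fails. Theorem 5 supplies a necessary condition with $\xi>1$.

Our proofs borrow several devices. Sending the signal to infinity, and measuring how much noise a penalty must fit, are the two themes of Bellec (2018). Sampling coordinates in proportion to $|u_j|$ goes back to Maurey. The new step is Lemma 10, which plays the sampled signal against the noise. The use of the Lasso as a feasible point for the Dantzig program appears in Bickel, Ritov, and Tsybakov (2009) and Ye and Zhang (2010). Theorem 1 (ii) uses the standard sparse mixture bound for linear functionals, as in Collier, Comminges, and Tsybakov (2017).

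## 4. Sharpness of the Comparison

Let $k\ge4$, $1\le\ell\le k$ and $m\ge4k$ be integers. Put $\delta=\ell/m$ and $w=1+\delta$, and let $B\ge6m/\delta$. Let $J=\{1,\dots,k\}$ and $T=\{k+1,\dots,k+m\}$. The columns outside $T$ are orthogonal with squared norm $n$. With $\bar x=\sum_{i\in J}x_i/k$, the remaining columns are
$$x_j=w\bar x+\sqrt n\,f_j,\qquad f_i'f_j=d\big(I\{i=j\}-1/m\big)+1/B\qquad(i,j\in T).\tag{9}$$
The $f_j$ are orthogonal to the columns outside $T$. The equation $w^2/k+d(1-1/m)+1/B=1$ standardizes the design and determines $d\in[1/2,1]$.

**Theorem 9** *Fix $1\le q<\infty$ and suppose $B^{20q}\le p\le n$ in (9).*

*(i) The Lasso with $\lambda=\lambda_{univ}$ satisfies, for all $\beta\in\Theta_0(k+\ell)$,*
$$\big(E\|\hat\beta^{(L)}-\beta\|_q^q\big)^{1/q}\le C_q\,\delta Bk^{1/q-1}\lambda_{univ},\qquad E\|X(\hat\beta^{(L)}-\beta)\|^2/\sigma^2\le C\{m+(k+\delta^2B)\log p\}.$$

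*(ii) There is $\beta\in\Theta_0(k)$ such that, with probability tending to one, every Dantzig solution at every $\lambda\ge0$ satisfies*
$$\|\hat\beta^{(D)}-\beta\|_q\ge cBk^{1/q-1}\lambda_{univ},\qquad \|X(\hat\beta^{(D)}-\beta)\|^2/\sigma^2\ge cB\log p.$$

Three choices of the parameters are of interest, each subject to $B^{20q}\le p\le n$.

First take $q=1$, $m\ge6k\log p$ and $B=m/(\delta^2\log p)$. Then $\mathcal P=O(m)$ and $\Gamma=O(1/\delta)$, so the Dantzig selector attains the order of both (6) and (7), whatever its tuning. For $\ell=k$ and $m\asymp k\log p$, the Lasso has total prediction risk $O(\sigma^2k\log p)$ while the loss of the Dantzig selector is at least $c\sigma^2k\log^3p$. The logarithms in Corollary 8 (iii) are thus needed.

Next take $\ell=k$, $m=Mk$ and $B=6M^2k$ with an integer $M\ge4$. The Lasso is within a factor $O(M)$ of $k^{1/q}\lambda_{univ}$, and the Dantzig selector misses that rate by a factor at least $cM^2$. The square in Corollary 8 (i) is thus needed.

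Finally take $\ell=1$, $m=4k$ and $B=96k^2$. The Lasso attains the rate $k^{1/q}\lambda_{univ}$ in $\Theta_0(k+1)$, and the Dantzig selector misses it in $\Theta_0(k)$ by a factor at least $ck$. Hence $2k$ cannot be replaced by $k+1$ in Corollary 8 (i).

## 5. Discussion

The two sufficient conditions of Ye and Zhang (2010) have different standing. For the $\ell_1$ risk of the Lasso, invertibility on a cone with $\xi>1$ is necessary in the sense of Corollary 8 (i). For the Dantzig selector, even invertibility with $\xi=1$ can fail by a power of $p$. Theorem 5 and Theorem 7 (i) use only the mean and covariance of the noise, so they do not depend on normality.

The results have limits. The design of Theorem 1 depends on $k$, and we do not know whether one design can serve all sparsity levels. Both constructions place $w$ close to 1, so they describe worst cases rather than typical designs. The bounds for all designs concern the $\ell_1$ and prediction losses and a nonrandom penalty level. We have not shown that the factor $\log p$ in Corollary 8 (i) and (ii), or the power of $M$ in (ii), is the best possible.

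## Appendix A. Proofs

We divide $y$ and $X$ by $\sqrt n$ and measure $y$, $\beta$ and $\lambda$ in units of $\sigma_n$. The columns are then unit vectors, $\Sigma=X'X$, $\varepsilon\sim N(0,I_n)$ and $z=X'\varepsilon$. For an estimate $b$ we write
$$h=b-\beta,\qquad g=X'(y-Xb)=z-\Sigma h.$$
For the Lasso, $\|g\|_\infty\le\lambda$, and $g_j=\lambda\,\mathrm{sgn}(b_j)$ whenever $b_j\ne0$.

**Proof of Theorem 1.** From (1), $2/3\le a\le1$ and $G=a^{-1}\{I_s-\gamma vv'/((1+\gamma)s)\}$. Since $v'1_J=s/3$,
$$\|G1_J\|_\infty\le2,\qquad 8/9\le1_J'G1_J/s\le3/2,\qquad 1/2\le d\le1.$$
The operator norm of $G^{-1}$ is at most $1+\gamma$ on both $\ell_2$ and $\ell_\infty$.

A bar denotes an average over $J$. Put $H=\sum_{j\in T}h_j$ and $\zeta_j=\sqrt d\,e_j'\varepsilon=z_j-w\bar z$. The $\zeta_j$, $j\in T$, are independent $N(0,d)$ variables. By (2),
$$dh_j=w\bar g+\zeta_j-g_j\qquad(j\in T),\tag{10}$$
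$$h_J+wH1_J/s=G^{-1}(z_J-g_J),\tag{11}$$
$$\|Xh\|^2\ge\|h_J+wH1_J/s\|^2/(1+\gamma)+d\|h_T\|^2.\tag{12}$$

*Part (i).* Rescale so that $\lambda=1$. Then $\sum_j\min(1,|\beta_j|)\le k$ and $|\zeta_j|\le2/3$, and (10) gives $\|h_T\|_\infty\le6$. Changing the signs of $\beta$, $\varepsilon$ and $b$ if necessary, we assume $\bar g\ge0$. The main task is to show $\|h_T\|_1\le Ck$.

By linear programming duality there is $\nu\in\mathbb R^p$ such that $\mu=\Sigma\nu$ satisfies
$$\|\mu\|_\infty\le1,\qquad \mu_jb_j=|b_j|,\qquad g_j\nu_j=|\nu_j|\qquad\text{for all }j.$$
With $N=\sum_{j\in T}\nu_j$, the form (2) gives
$$d\nu_j=\mu_j-w\bar\mu\quad(j\in T),\qquad \nu_J+wN1_J/s=G^{-1}\mu_J.\tag{13}$$
Thus $\|\nu_T\|_\infty\le4$. Since $|w\bar\mu|<1$, every $j\in T$ with $b_j\ne0$ has $\mathrm{sgn}(\nu_j)=\mathrm{sgn}(b_j)$, and hence $g_j=\mathrm{sgn}(b_j)$. Also, by (10),
$$j\in T,\ g_j=-1\quad\Longrightarrow\quad h_j\ge1/3.\tag{14}$$

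If $j\in T$ and $b_j<0$, then (14) gives $\beta_j<b_j<0$. So $|h_j|\le\min(6,|\beta_j|)$ whenever $b_j\le0$, and these coordinates contribute at most $6k$ to $\|h_T\|_1$. It remains to treat $T_+=\{j\in T:b_j>0\}$.

Suppose $\bar g\le1/3$. For $j\in T_+$ we have $g_j=1$, so $h_j\le0$ by (10). Again $|h_j|\le|\beta_j|$, and $\|h_T\|_1\le6k$.

Suppose $\bar g>1/3$. If $j\in T$ and $\nu_j<0$, then $b_j\le0$ and $g_j=-1$, so $\beta_j\le-1/3$ by (14). There are at most $3k$ such indices, and therefore
$$\sum_{j\in T}\max(-\nu_j,0)\le12k.\tag{15}$$
Since $\bar g>1/3$, some $i\in J$ with $v_i=-1$ has $g_i>-1$, and hence $\nu_i\ge0$. Row $i$ of (13) gives
$$wN\le a\,(s\mu_i-\gamma v'\mu_J).$$
It follows that $wN\le121k$, so $N\le242k$. It also follows that $\bar\mu\le5/6$. Otherwise $v'\mu_J\ge s(\bar\mu-2/3)>s/6$, so that $wN\le a(s-20k)\le-13k$, contrary to (15).

By (13), $\nu_j\ge1/6$ for all $j\in T_+$. Hence $|T_+|\le6(N+12k)\le Ck$, and $\|h_T\|_1\le Ck$ in this case as well.

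Now (11) gives $\|h_J\|_\infty\le Ck/s$. Therefore $\|h\|_q\le C(ks^{1/q-1}+k^{1/q})\le2Cks^{1/q-1}$, and $\|Xh\|^2\le\|h\|_1\|\Sigma h\|_\infty\le Ck$.

For the risk bound, undo the rescaling by $\lambda$. For every value of the noise, (10) and (11) give $\|h\|_1\le Cp(\lambda+z^*)$. The event $z^*>\lambda/3$ therefore contributes at most $C_qp^{q+1}\lambda^qe^{-\lambda^2/18}=C_q\lambda^q$ to $E\|h\|_q^q$.

*Part (ii).* Let $k'=\lfloor k/2\rfloor$, $m'=\lfloor|T|/k'\rfloor$ and $t=\sqrt{\log p}/2$. Take $k'$ disjoint subsets of $T$ of size $m'$. Form a random set $K$ by drawing one index uniformly from each, independently, and put
$$\beta^K=t1_K-(wk't/s)1_J.$$
Since $s,k'\le k/2$ and $t\le\lambda_{univ}$, we have $\beta^K\in\Theta_r(k)$ for all $0\le r\le1$. Moreover, $X\beta^K=t\sqrt d\sum_{j\in K}e_j$.

Let $K'$ be an independent copy of $K$. The $\chi^2$ divergence of the resulting mixture from the law of $y$ under $\beta=0$ is
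$$E\exp(dt^2|K\cap K'|)-1\le(1+p^{1/4}/m')^{k'}-1\to0,$$
because $k^3\le p$. So the two error probabilities of any test sum to at least $1-o(1)$. For every $K$ we have $\|\beta^K\|_q\ge wk'ts^{1/q-1}$ and $\|X\beta^K\|\ge t\sqrt{k'/2}$. The claims follow by considering the tests that compare $\|\hat\beta\|_q$ or $\|X\hat\beta\|$ with half of these bounds.

*Part (iii).* Let $\Omega_1$ be the event that $z^*\le\lambda_{univ}$ and that at least $p/20$ of the $\zeta_j$ exceed 1. Since $P\{\zeta_j>1\}>0.07$, we have $P(\Omega_1)\to1$. Let $\Omega_2=\Omega_1\cap\{\sum_T\zeta_j\ge\sqrt p/5\}$. The sum has variance at least $p/3$, so $P(\Omega_2)\ge0.36-o(1)$.

By (12), $\|h\|_\infty\le C\sqrt p\,\|Xh\|$. All the claims therefore hold if $\|h\|_\infty\ge A/2$.

Assume $\|h\|_\infty<A/2$, so that $b_i>|b_j|$ for $i\in J$ and $j\in T$. The vector $g$ is a subgradient of the penalty at $b$. Hence $g'(\tilde b-b)\le0$ whenever $\tilde b$ has the same penalty as $b$. Changing the sign of $b_i$ gives $g_i\ge0$, and exchanging $b_i$ with $b_j$ gives $g_j\le g_i$. So $\bar g\ge0$, and by (10),
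$$dh_j\ge\zeta_j-\bar g/p^2\qquad(j\in T).$$

If $\bar g>p^{3/2}/10$, then on $\Omega_1$,
$$p^{1-1/q}\|h\|_q\ge\|h\|_1\ge\|Xh\|\ge\bar g-z^*\ge p^{3/2}/20,$$
and all the claims hold.

Otherwise $dh_j\ge\zeta_j-p^{-1/2}/10$. On $\Omega_1$, at least $p/20$ coordinates of $h_T$ then exceed $9/10$. This gives $\|h\|_q\ge cp^{1/q}$ and, by (12), $\|Xh\|^2\ge cp$. On $\Omega_2$ we also have $H\ge\sqrt p/10$. Multiplying (11) by $1_J'G$ gives
$$0\le s\bar g\le sz^*+2\|h_J\|_1-(8/9)wH.$$
Since $sz^*=o(\sqrt p)$, we obtain $\|h_J\|_1\ge c\sqrt p$, and so $\|h\|_q\ge cs^{1/q-1}\sqrt p$. ∎

Theorems 5 and 7 rest on two lemmas.

**Lemma 10** *Let $\varepsilon$ and $W$ be independent centered random vectors with covariance matrices $I_n$ and $V$. For every square integrable random vector $\rho$,*
$$E\,W'\rho\le(E\,\rho'V\rho)^{1/2}\,(E\|\varepsilon-\rho\|^2)^{1/2}.$$

**Proof.** Work in an orthonormal eigenbasis of $V$, with eigenvalues $\kappa_i$. If $\kappa_i=0$, then $W_i=0$. If $\kappa_i>0$, then $W_i/\sqrt{\kappa_i}$ and $\varepsilon_i$ are orthonormal in $L_2$. Put $\alpha=E\rho_iW_i/\sqrt{\kappa_i}$ and $\omega=E\rho_i\varepsilon_i$. Bessel's inequality gives
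$$E\rho_i^2\ge\alpha^2+\omega^2,\qquad E(\varepsilon_i-\rho_i)^2\ge(1-\omega)^2+\alpha^2.$$
By the Cauchy–Schwarz inequality,
$$\alpha=\alpha(1-\omega)+\omega\alpha\le\{E\rho_i^2\}^{1/2}\{E(\varepsilon_i-\rho_i)^2\}^{1/2}.$$
Multiply by $\sqrt{\kappa_i}$, sum over $i$, and apply the Cauchy–Schwarz inequality again. ∎

**Lemma 11** *Let $\pi$ be a probability vector on $\{1,\dots,p\}$, let $\beta^0$ have nonpositive entries, and let $A>0$. Draw $i_1,\dots,i_\ell$ from $\pi$, independently of each other and of $\varepsilon$, and run the Lasso with true coefficient vector*
$$\beta=\beta^0-A\sum_{t=1}^{\ell}1_{\{i_t\}}.$$
*Suppose $\beta\in\Theta$ almost surely. Write $\mathcal E=\mathcal E(\Theta)$, assumed finite, $\mathcal P=\mathcal P(\Theta)$, and $\eta=1-E\,\pi'g/\lambda\in[0,2]$. Then*
$$\sqrt\ell\,\{2-\eta-2\mathcal E/(A\ell)\}\le\{\mathcal P\eta(2-\eta)\}^{1/2}.\tag{16}$$
*Moreover, let $u=u^-+u^+$ be a fixed vector with $u^+=\|u^+\|_1\pi$ and $0\le u^-\le-\tau\beta^0$ coordinatewise, where $\tau>0$. With $\Delta$ defined from $\mathcal E$ and $\mathcal P$ as in Theorem 5,*
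$$\|u^-\|_1\le(1-\eta)\|u^+\|_1+2\tau\mathcal E+\Delta(u).\tag{17}$$

**Proof.** The quantity $\mathcal P$ is finite because $\|\Sigma h\|_\infty\le\lambda+z^*$. If $g_j\ne-\lambda$, then $b_j\ge0\ge\beta_j$, so $|h_j|\ge|\beta_j|$. Hence $\sum_j|\beta_j|(\lambda+g_j)\le2\lambda\|h\|_1$. All terms of this sum are nonnegative, and so
$$E\sum_t(\lambda+g_{i_t})\le2\lambda\mathcal E/A,\qquad E\sum_ju_j^-(\lambda+g_j)\le2\lambda\tau\mathcal E.\tag{18}$$

Apply Lemma 10 with $\rho=y-Xb$ and $W=\sum_t(X\pi-x_{i_t})$. Since $\varepsilon-\rho=Xh$, we have $E\|\varepsilon-\rho\|^2\le\mathcal P$. Since $\|g\|_\infty\le\lambda$, Jensen's inequality gives
$$E\,\rho'V\rho=\ell\,E\Big\{\sum_j\pi_jg_j^2-(\pi'g)^2\Big\}\le\ell\lambda^2\eta(2-\eta).$$
By (18),
$$E\,W'\rho=\ell\lambda(1-\eta)-E\sum_tg_{i_t}\ge\ell\lambda(2-\eta)-2\lambda\mathcal E/A.$$
This proves (16).

Since $Ez=0$, we have $E\,g'u=-E\,h'\Sigma u\ge-\lambda\Delta(u)$. On the other hand, (18) gives
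$$E\,g'u\le\lambda(1-\eta)\|u^+\|_1-\lambda\|u^-\|_1+2\lambda\tau\mathcal E.$$
This proves (17). ∎

**Proof of Theorem 5.** Changing the signs of columns leaves $\mathcal E$ and $\mathcal P$ unchanged, so we may assume $u\ge0$. Let $u^-$ and $u^+$ be the parts of $u$ on $J$ and $J^c$. Apply Lemma 11 with $\pi=u^+/\|u^+\|_1$ (any $\pi$ if $u^+=0$), $\beta^0=-Au^-$ and $\tau=1/A$. The random vector $\beta$ lies in $\Theta_0(k+\ell)$.

Let $A\to\infty$ along a sequence on which $\eta$ converges. By (16), the limit satisfies $(2-\eta)^2\le\Gamma\eta(2-\eta)$, so $\eta\ge2/(\Gamma+1)$. Then (17) gives
$$\|u_J\|_1\le\frac{\Gamma-1}{\Gamma+1}\|u_{J^c}\|_1+\Delta(u),$$
which is (3). On $\mathscr C(\xi,J)$ we have $\|u_{J^c}\|_1-\|u_J\|_1\le\|u\|_1(\xi-1)/(\xi+1)$. This yields (4) and (5). ∎

**Proof of Theorem 7.** Write $h^{(L)}$ and $h^{(D)}$ for the two errors.

*Part (i).* Let $J$ be the support of $\beta$ and $u=\hat\beta^{(D)}-\hat\beta^{(L)}$. The Lasso is feasible for the Dantzig program, so $\|\Sigma u\|_\infty\le2\lambda$ and $\|\hat\beta^{(D)}\|_1\le\|\hat\beta^{(L)}\|_1$. The second inequality implies $\|u_{J^c}\|_1-\|u_J\|_1\le2\|h^{(L)}\|_1$. By (3),
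$$\|h^{(D)}\|_1\le(2\Gamma+1)\|h^{(L)}\|_1+2(\Gamma+1)\mathcal E,$$
and taking expectations gives (6).

If $z^*\le\lambda$, then $h^{(D)}\in\mathscr C(1,J)$ and $\|\Sigma h^{(D)}\|_\infty\le2\lambda$. By (3),
$$\|Xh^{(D)}\|^2\le2\lambda\|h^{(D)}\|_1\le2(\Gamma+1)\sqrt{\mathcal P}\,\|Xh^{(D)}\|,$$
which gives (7).

*Part (ii).* Fix an outcome with $z^*\le\lambda$ and treat $u=h^{(D)}$ as a fixed vector; Lemma 11 will be applied with fresh noise. After changing signs of columns, $u\ge0$. Put $u_j^-=\min\{u_j,\max(-\beta_j,0)\}$ and $u^+=u-u^-$. Then $|\beta_j+u_j|-|\beta_j|=u_j^+-u_j^-$. Since $\beta$ is feasible,
$$\|u^+\|_1\le\|u^-\|_1\le\|u^-\|_r\le R,\qquad \Delta(u)\le2\mathcal E.$$

Define $\ell_*$ by $\ell_*^{1-r}(2\mathcal E)^r=R^r/2$. If $\ell_*<1$, then $\|u\|_1\le2R\le C_r\mathcal E$. Otherwise apply Lemma 11 with
$$\ell=\lfloor\ell_*\rfloor,\qquad A=2\mathcal E/\ell,\qquad \tau=2^{1/r},\qquad \beta^0=-u^-/\tau,$$
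and with $\pi$ chosen as in the proof of Theorem 5. The random signal lies in $\Theta_r(k)$ because $\|\beta^0\|_r^r+\ell A^r\le R^r$.

By (16), either $\eta>1$ or $\ell(1-\eta)^2\le2\mathcal P\eta$. In both cases $\eta\ge\eta_0=\ell/(2\mathcal P+2\ell)$. Now (17) gives $\eta_0\|u^-\|_1\le2(\tau+1)\mathcal E$. Since $\|u\|_1\le2\|u^-\|_1$ and $1/\ell\le C_r(\mathcal E/R)^{r/(1-r)}$, we obtain (8). ∎

**Proof of Corollary 8.** The Lasso residual is the projection of $y$ onto a convex set, so $\|Xh\|$ is a 1-Lipschitz function of $\varepsilon$; see also Bellec and Tsybakov (2017). By the Gaussian Poincaré inequality its variance is at most 1. Moreover, $\|Xh\|^2\le\|h\|_1(\lambda+z^*)$, so $(E\|Xh\|)^2\le E\|h\|_1\,E(\lambda+z^*)$. Hence, for every $\Theta$,
$$\mathcal P(\Theta)\le1+\mathcal E(\Theta)\big\{\lambda+\sqrt{2\log(2p)}\big\}.$$
In all three parts we thus have $\mathcal P=O(Mk\log p)$. The claims follow from (4), (6) and (7) with $\ell=k$, and from (8). ∎

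**Proof of Theorem 9.** Both programs split into the block $U=J\cup T$ and the remaining coordinates. On the latter, both estimators are soft thresholding. At $\lambda=\lambda_{univ}$ those coordinates contribute at most $C_qk\lambda^q$ to $E\|h\|_q^q$ and $Ck\lambda^2$ to the prediction risk, which is within the bounds in (i). Unless stated otherwise, vectors below are restricted to $U$.

Put $u=w1_J/k-1_T/m$, $\theta=-\sum_{j\in T}h_j$ and $\tilde h=h-\theta u$. Then $\sum_T\tilde h_j=0$. By (9),
$$\Sigma u=-1_T/B,\qquad \|Xh\|^2=\|\tilde h_J\|^2+d\|\tilde h_T\|^2+\theta^2/B.\tag{19}$$
Also $(\Sigma h)_J=\tilde h_J$, and $(\Sigma h)_T$ differs from $d\tilde h_T$ by a constant vector. Hence $\|\tilde h\|_\infty\le4\|\Sigma h\|_\infty$.

For $|S|\le k+\ell$ we have $\|u_S\|_1-\|u_{S^c}\|_1\le3\delta$. Moreover, $\|h\|_1\ge|\mathrm{sgn}(u)'h|\ge|\theta|\,\|u\|_1-\|\tilde h_J\|_1$. Therefore
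$$\|h_S\|_1-\|h_{S^c}\|_1=2\|h_S\|_1-\|h\|_1\le3\delta|\theta|+3\|\tilde h_{S\cup J}\|_1.\tag{20}$$

*Part (i).* Let $S$ be the support of $\beta$, and let $\Pi$ be the projection onto the span of $X_U$. The optimality conditions give
$$\|Xh\|^2\le\varepsilon'Xh+\lambda(\|h_S\|_1-\|h_{S^c}\|_1).$$
By (19) and (20), $\|Xh\|\le\|\Pi\varepsilon\|+C\lambda(\delta\sqrt B+\sqrt k)$. This proves the prediction bound.

If $|\theta|>m\|\tilde h\|_\infty$, then $\mathrm{sgn}(h)=\mathrm{sgn}(\theta u)$, so $g_j=\lambda\,\mathrm{sgn}(\theta u_j)$ for $j\notin S$. In that case $\mathrm{sgn}(\theta)\,u'g\ge-3\delta\lambda$. Since $u'g=u'z-\theta/B$, in all cases
$$|\theta|\le4m(\lambda+z^*)+B|u'z|+3\delta B\lambda.$$
Here $u'z\sim N(0,1/B)$ and $\max(m,\sqrt B)\le\delta B$. The estimation bound follows from $\|h\|_q\le Ck^{1/q-1}(|\theta|+m\|\tilde h\|_\infty)$.

*Part (ii).* Write $\lambda_0=\lambda_{univ}$ and take $\beta=\{wB\lambda_0/(\delta k)\}1_J$. Since $|U|\le B\le p^{1/20}$, with probability tending to one we have $\|z_U\|_\infty\le\lambda_0/4$, and at least $\sqrt p$ of the $z_j$ outside $U$ exceed $\lambda_0/2+1$. We work in this event.

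If $\lambda\le\lambda_0/2$, at least $\sqrt p$ coordinates outside $U$ have error at least 1. Both bounds then follow from $B^{20q}\le p$.

Let $\lambda>\lambda_0/2$. It suffices to prove $\|h_J\|_1\ge cB\lambda_0$. Indeed $\|h\|_q\ge k^{1/q-1}\|h_J\|_1$, and $\|h_J\|_1\le C\sqrt B\,\|Xh\|$ by (19).

Put $t=\min(B\lambda/2,\,B\lambda_0/\delta)$. By (19), the vector $\beta-tu$ is feasible, and its $\ell_1$ norm is $\|\beta\|_1-\delta t$. Hence
$$\delta t\le\|\beta\|_1-\|b\|_1\le\|h_J\|_1-\|h_T\|_1.$$
If $t=B\lambda_0/\delta$, we are done. Otherwise (20) with $S=J$, together with $\|\tilde h_J\|_\infty\le2\lambda$, gives $\delta B\lambda/2\le3\delta|\theta|+6k\lambda$. Since $\delta B\ge24k$, it follows that $|\theta|\ge B\lambda/12$. Since $B\ge96k$,
$$\|h_J\|_1\ge|\theta|-2k\lambda\ge B\lambda/16\ge B\lambda_0/32.\qquad∎$$
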